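# A Short Proof of ReBeL's Equilibrium Guarantee for Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReBeL, due to Brown, Bakhtin, Lerer and Gong, plays a two-player zero-sum game by running a sequence of depth-limited searches and following a random iteration of each. Its main guarantee is that the resulting policy approximates a Nash equilibrium. The existing proof is an induction over subgames that invokes the CFR-D decomposition theorem at every level. This paper replaces that argument with one telescoping sum along a play of the game. The only other ingredient is the regret-matching inequality, whose short proof is included. The argument gives explicit constants and applies to any value function that nearly agrees with its own training targets. It also restores a term that is missing from the printed bound.

## 1 Introduction

Search guided by a learned value function is a central technique in game-playing AI. ReBeL [1] carries it over to imperfect-information games with a simple test-time rule: run $T$ iterations of counterfactual regret minimization (CFR) in the current subgame, pick one at random, and proceed as though both players follow it. Theorem 3 of [1] says that this rule is safe against every opponent.

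However, accurate equilibrium values alone do not make the rule safe. Suppose player 1 hides a coin, heads or tails. Player 2 then presses one of three buttons, two of which guess heads and one of which guesses tails. Player 1 loses 1 if the guess is right and wins 1 otherwise. Let the first subgame end once the coin is hidden, and let the value function report the exact equilibrium values $(0,0)$ for heads and tails.

The first search sees no regret, so it hides the coin uniformly on every iteration. The second search then finds all three buttons equally good, so it also stays uniform. The agent guesses heads with probability $2/3$, and an opponent who always hides tails wins $1/3$, however large $T$ is.

The example shows which quantity matters. The second search assigns heads and tails the values $(-1/3,1/3)$, and the agent's loss equals the discrepancy between these and the predicted values. This discrepancy is what ReBeL's training removes.

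This paper proves the guarantee directly in those terms. Along any play, the opponent's payoff telescopes into the initial search value, one regret for each decision, and one discrepancy for each change of subgame. Averaging over the random iterations makes the last two kinds of term small. The test-time proof never needs an equilibrium of a subgame.

## 2 Related Work

The closest work is the original proof [1], and we know of no later proof of this guarantee. It views ReBeL as a recursive form of CFR-D and applies Theorem 2 of Burch, Johanson and Bowling [2] once per level. That theorem is an induction over information sets, built in turn on the regret decomposition of Zinkevich et al. [3]. It needs small regret at every root infostate of every continuation, including those of probability zero. A complete induction must therefore carry more than the approximate-equilibrium hypothesis written in [1]. Our proof uses none of these results.

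Kovařík et al. [4] develop a general theory of value functions for depth-limited solving. DeepStack [5] and Student of Games [6] have similar error bounds for a different algorithm, which re-solves auxiliary games. It is well known that separately computed equilibria can fit together badly [2, 7, 8], and the coin example is an instance of this. The need for ReBeL to use the same search in training and in play is noted in [6, 8].

The tools we use are classical. The telescoping step is the one behind the performance difference lemma [9] and Bellman-residual bounds [10]. With exact values it gives the usual decomposition of CFR regret [3, 11], recently written out as an identity in [12]. Lemma 1 is the standard analysis of regret matching [13, 14], and adding the two players' regrets to bound exploitability is folklore [3]. Sampling an iteration in place of averaging appears in [15]. Our contribution is to run a single telescope through all of ReBeL's searches, using the values that those searches compute.

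## 3 Notation and Background

We use the model of [1] for a finite **two-player zero-sum** game with one initial history. At each step both players choose actions, possibly dummy ones, and chance determines the transition. The players receive observations and rewards $\mathcal R_1=-\mathcal R_2$.

An **infostate** $s_i(h)$ records player $i$'s actions and observations along a **history** $h$. The histories with infostate $s$ form the set $\mathcal H(s)$. A **public state** records the observations shared by both players. We write $c(h)$ for the product of the chance probabilities along $h$.

A **policy** assigns a distribution over actions to each of a player's infostates. We also allow a player to draw a policy at random before play. The expected total reward of player $i$ is $u_i$. The **gap** of a profile $\pi$ is

$$\operatorname{gap}(\pi)=\max_\sigma u_1(\sigma,\pi_2)+\max_\sigma u_2(\pi_1,\sigma).$$

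This is the sum of the two players' nonnegative gains from deviating. A profile with gap at most $\varepsilon$ is therefore an **$\varepsilon$-Nash equilibrium**.

The tree of public states is cut into fixed **depth-limited subgames**. A **leaf** of one subgame is a nonterminal public state that is the root of the next. The **level** of a subgame is the number of subgames above it. Our constants depend on four quantities:

- $L$, the largest level;
- $A$, the largest number of actions at an infostate;
- $N=N_1+N_2$, where $N_i$ counts player $i$'s nonterminal infostates;
- $M$, the maximum length of a play times the largest absolute one-step reward.

## 4 From Public Belief States to One Player's View

A **public belief state (PBS)** $\beta$ consists of a public state and, for each player $j$, a distribution $\beta_j$ over that player's infostates there. It gives a history probability proportional to $c(h)\beta_1(s_1(h))\beta_2(s_2(h))$. When these numbers are not all zero, they define an expectation $\mathbb E_\beta$ and a game rooted at $\beta$.

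Suppose a profile $\pi$ is played from $\beta$ onward. The **reach** $\rho_j(s)$ of an infostate of player $j$ is the $\beta_j$-probability of its ancestor at $\beta$, times the $\pi_j$-probabilities of $j$'s actions since then. The PBS at a later public state is obtained by normalizing each $\rho_j$ there. A zero vector is replaced by a fixed default distribution.

The **weight** of an infostate $s$ of player $i$ is

$$w(s)=\sum_{h\in\mathcal H(s)}c(h)\,\rho_{-i}(s_{-i}(h)).\tag{1}$$

Let $s^0$ be an infostate of player $i$ at $\beta$ with positive weight. To **start from $(s^0,\beta)$** means to draw a history of $\mathcal H(s^0)$ in proportion to the terms of (1). Now let player $i$ use any policy $\sigma$ against $\pi_{-i}$. For $s$ extending $s^0$, let $x^\sigma(s)$ be the product of the $\sigma$-probabilities of her actions between $s^0$ and $s$. Each history in $\mathcal H(s)$ is reached with probability $x^\sigma(s)/w(s^0)$ times its term in (1). Hence

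$$\Pr[\text{reach }s]=x^\sigma(s)\,m(s),\qquad m(s):=w(s)/w(s^0).\tag{2}$$

Choosing $\sigma$ with $x^\sigma(s)=1$ shows that $m(s)\le1$. Moreover, given $s$, the history is distributed in proportion to the terms of (1), *whatever $\sigma$ is*.

Neither fact involves $\beta_i$. This is why an agent with wrong beliefs about its opponent can still account for that opponent's payoff.

## 5 Search and Self Play

### 5.1 Search in one subgame

The search at a PBS $\beta$ is CFR-D with a value function $\hat v$, as in [1, Section 5.1]. It produces profiles $\pi^1,\dots,\pi^T$ on the subgame. Let $w^t$ be the weights (1) determined by $\beta$ and $\pi^t$. At an infostate $s$ of player $i$ with $w^t(s)>0$, iteration $t$ computes

$$q^t(s,a)=\mathbb E\big[\mathcal R_i+y^t(s')\mid s,a\big],\qquad v^t(s)=\sum_a\pi^t(a\mid s)\,q^t(s,a).\tag{3}$$

Here the history is drawn in proportion to the terms of (1), the opponent acts by $\pi^t$, and $s'$ is player $i$'s next infostate. The continuation value is

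$$y^t(s')=\begin{cases}0&\text{if the game has ended},\\ \hat v(s'\mid\beta')&\text{at a leaf, where }\beta'\text{ is the PBS there under }\pi^t,\\ v^t(s')&\text{otherwise.}\end{cases}$$

If $w^t(s)=0$, set $q^t=v^t=0$ at $s$. The **counterfactual regret** is

$$r^t(s,a)=w^t(s)\big(q^t(s,a)-v^t(s)\big).$$

Policies are chosen by **regret matching**: $\pi^t(\cdot\mid s)$ is proportional to the positive part of $\sum_{\tau<t}r^\tau(s,\cdot)$, and is uniform if that part is zero. At root infostates the search returns the **training target**

$$\bar v(s\mid\beta)=\frac1T\sum_{t=1}^Tv^t(s).$$

To play, ReBeL draws $t$ uniformly and follows its own half of $\pi^t$. On reaching a leaf, it searches again from the PBS that $\pi^t$ induces there. We write $\bar\pi_i$ for the resulting randomized policy in seat $i$.

### 5.2 Training the value function

Call a leaf **live** on iteration $t$ if $w^t(s)>0$ for some infostate $s$ there. Let $\mathcal B$ be the finite set consisting of the initial PBS and all PBSs obtained from it through successive live leaves.

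We say that $\hat v$ has **error at most $\delta$** if

$$|\hat v(s\mid\beta')-\bar v(s\mid\beta')|\le\delta\tag{4}$$

whenever an iteration of a search rooted in $\mathcal B$ gives positive weight to an infostate $s$ at a leaf PBS $\beta'$. Thus error is measured against the target that the network is trained to predict.

A training episode searches at the initial PBS, records the target, samples an iteration and a leaf, and repeats. As in the proof in [1], the exploration rule is fixed and gives every live leaf positive probability. The **idealized approximator** returns the last target recorded at a PBS, or 0 if there is none.

The next result is Theorem 2 of [1], in the sense of its restatement in that paper's appendix: the learned values are those of an approximate equilibrium. Let $b(s\mid\beta)$ be the best-response value from $(s,\beta)$ against ReBeL started at $\beta$.

**Theorem 1.** *Train the idealized approximator. Almost surely, after finitely many episodes, $\mathcal B$ and the values on it stop changing and $\hat v$ has error 0. Put $C=2MN\sqrt A$. For every $\beta\in\mathcal B$ the following then hold.*

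1. *At every infostate of positive weight, $b(s\mid\beta)\le\hat v(s\mid\beta)+C/\sqrt T$.*
2. *In the game rooted at $\beta$, when it is defined, ReBeL plays a $C/\sqrt T$-Nash equilibrium, and $\sum_i\mathbb E_\beta|\hat v(s_i\mid\beta)-b(s_i\mid\beta)|\le2C/\sqrt T$.*

Appendix A contains the proofs of both theorems.

## 6 Equilibrium Play at Test Time

We now state the main result. The two seats randomize independently, and neither knows the other's policy.

**Theorem 2.** *Run ReBeL without exploration, with $T$ iterations per search and any value function of error at most $\delta$. Then*

$$\operatorname{gap}(\bar\pi)\le4L\delta+\frac{2N\sqrt A\,(M+L\delta)}{\sqrt T}.\tag{5}$$

*In particular, $\bar\pi$ is a $(\delta C_1+C_2/\sqrt T)$-Nash equilibrium, where $C_1=4L+2LN\sqrt A$ and $C_2=2MN\sqrt A$. If the value function was trained to convergence as in Theorem 1, then $\bar\pi$ is a $C_2/\sqrt T$-Nash equilibrium.*

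Two points relate this statement to Theorem 3 of [1].

**The bound.** The bound printed in [1] is $\delta C_1+\delta C_2/\sqrt T$. Ours has this form plus the term $2MN\sqrt{A/T}$, and some term free of $\delta$ is unavoidable. In a game consisting of one choice between rewards 0 and 1, there are no leaves, so $\delta=0$. The uniform first iteration nevertheless loses $1/(2T)$. The inductive step in [1] itself obtains $k_2\delta+k_3/\sqrt T$, so we read the second factor $\delta$ as a misprint.

**The hypothesis.** Theorem 3 of [1] assumes both training to convergence and error at most $\delta$, without defining the error. The last sentence of Theorem 2 covers that hypothesis however $\delta$ is measured. The restatement in the appendix of [1] drops the training clause, and (5) proves that version with error defined by (4). Appendix B treats two other natural definitions. Distance from the values of an arbitrary exact equilibrium does not suffice, by the example in Section 1.

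## 7 Conclusions

ReBeL's test-time guarantee follows from regret matching and one telescoping sum. Its hypothesis compares two things the algorithm already computes: the network's prediction at a PBS and the result of searching there.

We have analyzed CFR-D search with simultaneous updates. We make no claim about the alternating-update, CFR-AVG or fictitious-play variants used in the experiments of [1].

## References

[1] N. Brown, A. Bakhtin, A. Lerer, Q. Gong. Combining deep reinforcement learning and search for imperfect-information games. NeurIPS, 2020. arXiv:2007.13544.

[2] N. Burch, M. Johanson, M. Bowling. Solving imperfect information games using decomposition. AAAI, 2014.

[3] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NIPS, 2007.

[4] V. Kovařík, D. Seitz, V. Lisý, J. Rudolf, S. Sun, K. Ha. Value functions for depth-limited solving in zero-sum imperfect-information games. arXiv:1906.06412.

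[5] M. Moravčík et al. DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science* 356, 2017.

[6] M. Schmid et al. Student of Games: A unified learning algorithm for both perfect and imperfect information games. arXiv:2112.03178.

[7] M. Šustr, M. Schmid, M. Moravčík, N. Burch, M. Lanctot, M. Bowling. Sound algorithms in imperfect information games. arXiv:2006.08740.

[8] S. Sokota, R. D'Orazio, C. K. Ling, D. J. Wu, J. Z. Kolter, N. Brown. Abstracting imperfect information away from two-player zero-sum games. ICML, 2023.

[9] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[10] R. J. Williams, L. C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.

[11] G. Farina, C. Kroer, T. Sandholm. Online convex optimization for sequential decision processes and extensive-form games. AAAI, 2019.

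[12] B. Li, L. Huang. When are we near Nash? Certifying solutions in general-sum games. arXiv:2610.29300.

[13] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1956.

[14] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68, 2000.

[15] E. Steinberger. Single deep counterfactual regret minimization. arXiv:1901.07621.

[16] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## A Proofs Related to Search and Training (Theorems 1 and 2)

**Lemma 1.** *In every search, for every infostate $s$ and action $a$,*

$$\sum_{t=1}^Tr^t(s,a)\le\Big(\sum_{t=1}^T\|r^t(s,\cdot)\|_2^2\Big)^{1/2}.$$

*Proof.* Drop $s$ from the notation, and let $P^t$ be the positive part of $r^1+\dots+r^t$. By (3), $r^t$ is orthogonal to $\pi^t$, and hence to its multiple $P^{t-1}$. Therefore

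$$\|P^t\|^2\le\|P^{t-1}+r^t\|^2=\|P^{t-1}\|^2+\|r^t\|^2.$$

Sum over $t$ and use $\sum_tr^t(a)\le\|P^T\|$. ∎

Draw independent uniform iterations $\omega=(t_0,\dots,t_L)$ in advance, and use $t_d$ in every subgame of level $d$. A play meets each level at most once, so this does not change ReBeL's behavior. From a given starting PBS, $\omega$ determines a search and an iteration in every later subgame, and thus a complete profile $\pi^\omega$. Playing $\bar\pi_i$ means drawing $\omega$ and playing $\pi_i^\omega$.

**Lemma 2.** *Let $\hat v$ have error at most $\delta$. Start from $(s^0,\beta^0)$, where $\beta^0\in\mathcal B$ and $s^0$ belongs to player $i$. Let $U(\sigma,\omega)$ be her expected total reward when she plays $\sigma$ against $\pi^\omega_{-i}$, and put $\eta_i=2N_i(M+L\delta)\sqrt{A/T}$. Then*

*(a) $\mathbb E_\omega U(\sigma,\omega)\le\bar v(s^0\mid\beta^0)+L\delta+\eta_i$ for every fixed policy $\sigma$;*

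*(b) $\big|\mathbb E_\omega U(\pi_i^\omega,\omega)-\bar v(s^0\mid\beta^0)\big|\le L\delta$.*

*Proof.* Write $q,v,y$ for the quantities in (3) on the iterations selected by $\omega$, and put $y(s^0)=v(s^0)$. At a leaf, $y$ is the prediction $\hat v$ used by the earlier search, while $v$ comes from the later search. At all other nonterminal infostates, $y=v$.

Let $m$ be as in (2), for $\pi^\omega$ played from $\beta^0$. Forming a PBS only rescales the reaches. So throughout a subgame of level $d$, including its leaves,

$$m(s)=\lambda\,w^{t_d}(s),\tag{6}$$

where $\lambda\ge0$ and the entire search in that subgame are determined by $t_0,\dots,t_{d-1}$. This proportionality holds term by term in (1). Hence, whenever $m(s)>0$, the expectation in (3) is the true conditional expectation in play. In that case the leaves on the way to $s$ also have positive weight, so their PBSs lie in $\mathcal B$ and (4) applies to them.

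In searches rooted in $\mathcal B$ we have $|q^t|,|v^t|\le M+L\delta$. Indeed, working back from the end of the game, each step averages later values and adds one reward, and each leaf adds at most $\delta$ by (4).

*The telescope.* Fix $\omega$ and $\sigma$. Since $y$ vanishes at the end of the game, every play $s^0,a^0,s^1,a^1,\dots$ satisfies

$$\sum_k\mathcal R_i^k-v(s^0)=\sum_k\big(\mathcal R_i^k+y(s^{k+1})-y(s^k)\big).$$

Given $(s^k,a^k)=(s,a)$, the $k$th term on the right has mean $q(s,a)-y(s)$. Add and subtract $v(s)$, and use (2):

$$U(\sigma,\omega)-v(s^0)=\sum_{s,a}x^\sigma(s)\,\sigma(a\mid s)\,m(s)\big(q(s,a)-v(s)\big)+\sum_{s\text{ at a leaf}}x^\sigma(s)\,m(s)\big(v(s)-y(s)\big).\tag{7}$$

The sums run over nonterminal infostates extending $s^0$. We now average over $\omega$, with $\sigma$ either fixed or equal to $\pi_i^\omega$. The mean of $v(s^0)$ is $\bar v(s^0\mid\beta^0)$.

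*The second sum.* Let $s\ne s^0$ lie at the root of a level-$d$ subgame, and condition on $t_0,\dots,t_{d-1}$. For both choices of $\sigma$, this fixes the probability $x^\sigma(s)m(s)$, the PBS $\beta$ at $s$, and $y(s)=\hat v(s\mid\beta)$. The conditional mean of $v(s)$ is $\bar v(s\mid\beta)$. By (4), the mean of the second sum is at most $\delta$ times the expected number of leaves visited, in absolute value. This is at most $L\delta$.

*The first sum.* If $\sigma=\pi_i^\omega$, it vanishes by the definition of $v$. This proves (b).

For fixed $\sigma$, let $s$ lie in a level-$d$ subgame and again condition on $t_0,\dots,t_{d-1}$. By (6),

$$m(s)\big(q(s,a)-v(s)\big)=\lambda\,r^{t_d}(s,a).$$

Since $m(s)\le1$, this has absolute value at most $2(M+L\delta)$ for every $a$ and every value of $t_d$. By Lemma 1, its conditional mean is

$$\frac\lambda T\sum_tr^t(s,a)\le\frac1T\Big(\sum_t\|\lambda r^t(s,\cdot)\|_2^2\Big)^{1/2}\le2(M+L\delta)\sqrt{A/T}.$$

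The coefficients $x^\sigma(s)\sigma(a\mid s)$ are nonnegative, do not depend on $\omega$, and sum to at most $N_i$. So the first sum has mean at most $\eta_i$, which proves (a). ∎

**Theorem (Restatement of Theorem 2).** *If $\hat v$ has error at most $\delta$, then $\operatorname{gap}(\bar\pi)\le4L\delta+\eta_1+\eta_2$.*

*Proof.* Apply Lemma 2 at the start of the game. Together, (a) and (b) give

$$\max_\sigma u_i(\sigma,\bar\pi_{-i})\le\mathbb E_\omega u_i(\pi^\omega)+2L\delta+\eta_i.$$

Add over $i=1,2$ and use $u_1(\pi^\omega)+u_2(\pi^\omega)=0$. This is (5). The constants $C_1,C_2$ follow from $\delta/\sqrt T\le\delta$, and a converged value function is the case $\delta=0$. ∎

**Theorem (Restatement of Theorem 1).** *Almost surely, idealized training eventually leaves $\mathcal B$ and its values fixed, with $\hat v=\bar v$ on $\mathcal B$. Claims 1 and 2 of Theorem 1 then hold.*

*Proof.* The first step follows the iteration-by-iteration argument of [1, Lemma 3]. Say that a quantity *settles* if it is constant from some episode on. We claim that for every PBS $\beta$, the search that would be run at $\beta$ settles, and so does the stored value at $\beta$.

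Assume this at all deeper levels. The profile $\pi^1$ is fixed. If $\pi^1,\dots,\pi^t$ settle, then so do their finitely many leaf PBSs, the values stored at those PBSs, and hence $q^t$, $v^t$ and $\pi^{t+1}$. So the whole search settles, after which the stored value changes at most once. This proves the claim, and it follows that $\mathcal B$ settles.

There are finitely many sequences of iterations and leaves with which an episode can begin. For each, the conditional probability that the next episode begins with it settles. The limit is positive if the sequence passes through live leaves of the settled searches. Lévy's extension of the Borel–Cantelli lemma [16, §12.15] says that adapted events $E_n$ almost surely occur infinitely often on the event $\sum_n\Pr(E_n\mid\mathcal F_{n-1})=\infty$. Hence every PBS in the final $\mathcal B$ is visited after its search has settled, and from then on $\hat v=\bar v$ there.

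Now use Lemma 2 with $\delta=0$, so that $\eta_1+\eta_2=C/\sqrt T$. Put $e_i=b(s_i\mid\beta)-\hat v(s_i\mid\beta)$. Part (a) gives $e_i\le\eta_i$, which proves claim 1.

By (b), $\hat v$ is the expected payoff under $\pi^\omega$, so $\mathbb E_\beta[\hat v(s_1\mid\beta)+\hat v(s_2\mid\beta)]=0$. A best response can be chosen separately below each root infostate. The gap in the game rooted at $\beta$ therefore equals $\mathbb E_\beta[e_1+e_2]$, and so lies in $[0,C/\sqrt T]$. Finally, $|e_i|\le2\eta_i-e_i$. Taking expectations and adding over $i$ completes claim 2. ∎

## B Other Error Measures and Linear CFR

Nothing in this appendix is needed for Theorems 1 and 2.

**Error against ReBeL's self-play payoffs.** Let $J(s\mid\beta)=\mathbb E_\omega U(\pi_i^\omega,\omega)$, starting from $(s,\beta)$. Suppose (4) holds with $J$ in place of $\bar v$. The recursion (3), with the same iterates but with $J$ at the leaves, returns $J$ in place of $\bar v$. Hence $|\bar v-J|\le\delta$, and Theorem 2 applies with error $2\delta$.

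**Error against best-response values.** Suppose instead that (4) holds with $b$ in place of $\bar v$. This uses the definition of infostate value in [1], applied to the policy that ReBeL plays. Search values are now bounded by $M+\delta$. Put $\eta_i'=2N_i(M+\delta)\sqrt{A/T}$.

Stop the telescope at the first leaf, treating $\hat v$ there as a final reward. A deviator's expected payoff from that leaf onward is at most $b\le\hat v+\delta$. The estimate for the first sum in (7) therefore gives

$$b(s\mid\beta)\le\bar v(s\mid\beta)+\delta+\eta_i'.$$

Let $g(\beta)=\mathbb E_\beta[b(s_1\mid\beta)+b(s_2\mid\beta)]$ be the gap at $\beta$. In $\mathbb E_\beta[\bar v(s_1\mid\beta)+\bar v(s_2\mid\beta)]$ the rewards cancel, leaving the two predictions at the leaf PBS $\beta'$ reached in self play. Their sum has mean at most $\mathbb E\,g(\beta')+2\delta$, where $g=0$ if the game has ended. Thus

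$$g(\beta)\le\mathbb E\,g(\beta')+4\delta+\eta_1'+\eta_2'.$$

The gap of the whole game is then at most $(L+1)(4\delta+\eta_1'+\eta_2')$, which is again at most $\delta C_1+C_2/\sqrt T$ for game-specific constants.

**Linear CFR.** Give iteration $t$ weight $p_t$, with $\sum_tp_t=1$, in the cumulative regrets, the training target and the random draw. Apply Lemma 1 to the vectors $p_tr^t$. The proofs are unchanged except that $1/\sqrt T$ becomes $(\sum_tp_t^2)^{1/2}$. For $p_t\propto t$, this is at most $\sqrt{4/(3T)}$.
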